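# SGD Learns the Support in the First Layer of Deep Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Beneventano, Pinto and Poggio observed that mini-batch SGD, unlike gradient descent (GD), erases the first-layer weights attached to irrelevant inputs. Their main theorem describes one step of this effect in linear networks. We derive the small-step law of these weights over the whole second phase of training, for every analytic network trained on a realizable target with noisy labels. The set of minimizers may be singular. We then prove that the irrelevant weights decay exponentially, without weight decay, in three families: tanh networks of any depth whose first layer is arbitrarily wide and whose other layers are minimal, two-layer softplus networks of any width, and linear networks of any depth. In the nonlinear families, accuracy $\varepsilon$ takes $\Theta(b\eta^{-2}\log(1/\varepsilon))$ steps as $\eta\to0$, where $\eta$ is the step size and $b$ the batch size. GD keeps these weights on an open set of initializations.

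## 1 Introduction

### 1.1 The problem

A network can fit a target that depends on a few inputs while its first layer still reads all of them, because later layers can ignore a neuron or cancel it against another. The loss does not distinguish such a network from one whose first layer reads only the support. The experiments of [1] show that SGD does distinguish them, for linear and nonlinear activations alike.

The theory covers less. Theorem 1 of [1] treats linear networks and gives a one-step shrinking factor. That factor equals one when the later layers ignore the neuron, so it does not imply convergence. The convergence statement, Theorem 2 of [1], concerns diagonal linear networks. Section 6 of [1] explains why the argument breaks down for nonlinear activations.

### 1.2 Our contribution

**A law for all analytic networks.** Theorem 1 describes the limiting motion of SGD along the set of minimizers, with no assumption that this set is a manifold. It yields an exact equation for the norm of the irrelevant weights. Sampling may be with or without replacement.

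**Convergence in deep nonlinear networks.** Theorem 2 gives exponential upper and lower bounds on that norm for tanh, softplus and linear networks, with all layers trained. The time scale is $b/\eta^2$ at every depth. For softplus networks the guaranteed rate is independent of the width, the target and the initialization.

**A correction.** Proposition 2 shows that Theorem 2 of [1] fails at depth three.

The price of these results is a small-step limit and a noise model with constant variance. Section 6 lists the limitations.

### 1.3 Background

**Noise moves SGD along the minimizers.** Label noise penalizes the trace of the Hessian [2]. Damian, Ma and Lee [3] prove that label-noise SGD reaches an approximate stationary point of the penalized loss. They couple SGD to an Ornstein–Uhlenbeck process and use a Łojasiewicz inequality, and we borrow both ideas. Li, Wang and Arora [4] identify the limiting flow when the minimizers form a manifold with nondegenerate normal Hessian. Theorem 1 removes that hypothesis for analytic networks. Networks with spare neurons violate it, since the branches on which a neuron has zero incoming or zero outgoing weights cross. For sampling without replacement we use the epoch expansion of [5, 6].

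**Which solution is selected.** For deep linear networks, [7, 8, 9] characterize noise equilibria or minimizers of the effective loss, without proving that SGD converges to them. Dynamical results cover two-layer linear networks [10, 11] and certain two-layer networks with a frozen output layer [12]. Chen et al. [13] give a local criterion for attraction to simpler subnetworks. Two-layer nonlinear networks are known to find the support when weight decay is added [14]. We know of no earlier proof for deep nonlinear networks without an explicit penalty.

**Identifiability.** Fefferman, and later Vlačić and Bölcskei, recover tanh networks from their complex singularities [15]. We need a stable version that tolerates spare neurons, and prove it with a classical pole argument from differential algebra [16].

## 2 The irrelevant weights in any analytic network

Write an input as $x=(u,z)\in\mathbb R^r\times\mathbb R^{d-r}$, with $r<d$. Let $f_\theta(x)\in\mathbb R^k$ be jointly real-analytic in $(\theta,x)$, and suppose that $x$ and the first weight matrix $W_1$ enter only through $W_1x$. Let $Z=Z(\theta)$ be the block of columns of $W_1$ that multiplies $z$. Weight matrices carry the Frobenius norm.

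**Assumption 1.** The law $\mu$ of $x$ has bounded support, and $y=f_*(x)+\epsilon$. The target $f_*$ depends only on $u$ and is represented by the network. The noise is bounded, with $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E[\epsilon\epsilon^\top\mid x]=\rho^2I$, where $\rho>0$.

One example is a finite scalar-output dataset in which each input appears with the two labels $f_*(x)\pm\rho$. We call the inputs *full* if $\mu$ is supported on a centered ball $B$ and has a density bounded above and below there. For linear networks, *full* only means $\mathbb E[xx^\top]\succ0$.

Let $e_\theta=f_\theta-f_*$ and $J=\partial_\theta f_\theta(x)$, and put
$$\mathcal L=\tfrac12\|e_\theta\|^2_{L^2(\mu)},\qquad \mathcal M=\{\mathcal L=0\},\qquad G=\mathbb E[J^\top J],\qquad S=\operatorname{tr}G .$$

**Assumption 2.** Gradient flow on $\mathcal L$ from the initialization $\theta_0$ converges to a point $p_0\in\mathcal M$.

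We run SGD on $\frac12|f_\theta(x)-y|^2$ with step size $\eta$ and a fixed batch size $b$. For independent samples from the data law, set $\nu=\rho^2/b$. For random reshuffling of $n$ points, with $b\mid n$ and $b<n$, set $\nu=\rho^2\frac{n-b}{b(n-1)}$. The *slow time* of step $t$ is
$$\tau_t=\nu\eta^2t/4 .$$

We need a substitute for the tangent space of $\mathcal M$. A direction $X$ is *free* at $p\in\mathcal M$ if
$$\langle\nabla\mathcal L(q),X\rangle=o(|\nabla\mathcal L(q)|)\quad\text{as }q\to p .$$
The free directions form a linear space, and $P_p$ denotes the orthogonal projection onto it. A *slow path* is an $H^1$ path $\vartheta:[0,T]\to\mathcal M$ such that $\vartheta(0)=p_0$ and
$$\dot\vartheta=-P_\vartheta\nabla S(\vartheta)\quad\text{for almost every }\tau. \tag{1}$$
Slow paths are not claimed to be unique. Our bounds hold for all of them.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $0<T_0<T$. Slow paths exist. For either sampling scheme,*
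$$\inf_{\vartheta\text{ slow}}\ \max_{t:\ T_0\le\tau_t\le T}|\theta_t-\vartheta(\tau_t)|\longrightarrow0\quad\text{in probability as }\eta\to0 .$$
*If the inputs are full, then along every slow path, almost everywhere,*
$$\frac{d}{d\tau}\|Z\|^2=-2\langle Z,\nabla_ZS\rangle. \tag{2}$$

The irrelevant weights therefore shrink exactly when dilating them would increase $S$. In a linear network with $\mathbb E[uz^\top]=0$, equation (2) reads
$$\frac{d}{d\tau}\|Z\|^2=-4\sum_{l=2}^L\|W_L\cdots W_{l+1}\|^2\;\mathbb E|W_{l-1}\cdots W_2Zz|^2, \tag{3}$$
where empty products are identities. The term $l=2$ does not contain $W_2$. It acts even on neurons that the later layers ignore.

## 3 Convergence: SGD succeeds where GD stops

From now on $f_\theta(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$ with $L\ge2$.

### 3.1 GD keeps the irrelevant weights

**Proposition 1.** *Under Assumptions 1 and 2, GD with a small step size converges, and its limit tends to $p_0$ as $\eta\to0$. If $f_*$ can be represented with one first-layer neuron fewer, then Assumption 2 holds with $Z(p_0)\neq0$ on a nonempty open set of initializations.*

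### 3.2 SGD erases them exponentially fast

**Theorem 2.** *Let Assumptions 1 and 2 hold, with full inputs and $f_*\ne0$. Consider any of the following cases.*

**(a) Tanh, any depth.** *The activation is $\tanh$, and $\mu$ is invariant under $z\mapsto-z$. The first hidden layer has any width. The other hidden layers are minimal: if any of them loses a neuron, the architecture can no longer represent $f_*$.*

**(b) Softplus, two layers.** *Here $L=2$, the width is arbitrary, and $\sigma(s)=\lambda^{-1}\log(1+e^{\lambda s})$ for some $\lambda>0$. The law $\mu$ is rotation invariant, with $\mathbb E[xx^\top]=I$.*

**(c) Linear, any depth.** *The activation is the identity, the widths are arbitrary, and $\mathbb E[uz^\top]=0$.*

*There are $c,C,C'>0$, independent of $\eta$, $b$ and $\rho$, with the following property. Fix $0<T_0<T$ and $\varepsilon>0$. With probability tending to one as $\eta\to0$, every step with $\tau_t\in[T_0,T]$ satisfies*
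$$e^{-C'\tau_t}\|Z(p_0)\|^2-\varepsilon\ \le\ \|Z(\theta_t)\|^2\ \le\ Ce^{-c\tau_t}+\varepsilon .$$
*The constants do not depend on $T_0$, $T$ or $\varepsilon$, except that $C'$ may depend on $T$ in case (c). In case (b) one can take $c=k$ and $C=\|Z(p_0)\|^2$.*

For two-layer tanh networks the minimality condition is empty. When $Z(p_0)\ne0$, the two bounds give the time $\Theta(\nu^{-1}\eta^{-2}\log(1/\varepsilon))$ in cases (a) and (b).

## 4 Why the noise has this effect

### 4.1 The two phases

**Phase 1: fitting the target.** For $o(\eta^{-2})$ steps SGD behaves like gradient flow and approaches $p_0$. It then fluctuates at distance about $\sqrt\eta$ from a center whose loss is $o(\eta)$.

**Phase 2: moving among the minimizers.** The fluctuations push the center along $-\nabla S$, and the loss cannot resist in a free direction. Dilating $Z$ is free because it amounts to rescaling $z$, which leaves the target unchanged. In a tanh network it is also free to rescale the incoming or the outgoing weights of all neurons that read $z$. We show that both tend to zero.

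### 4.2 The later layers must carry a signal

In case (c), the condition $f_*\neq0$ keeps $W_L\cdots W_3$ away from zero. An irrelevant coordinate of a diagonal network has no such protection.

**Proposition 2.** *Train $f(x)=w_3w_2w_1x$ on $\{(1,1),(1,-1)\}$ by SGD with replacement, with $b=1$ and $\eta\le1/16$. There is a nonempty open set of initializations, independent of $\eta$, from which $|w_1|\ge1$ for all time with probability at least $1/2$.*

This set has positive probability under Gaussian initialization. Hence the assertion of [1, Theorem 2], that every weight of an irrelevant coordinate vanishes with probability arbitrarily close to one, is false at depth three. The mechanism is stochastic collapse [13] of the other two weights.

## 5 Extension: tanh networks on finite datasets

Theorem 2(c) already covers finite datasets. Case (a) also survives sufficiently fine sampling.

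**Proposition 3.** *Fix an architecture and a target as in Theorem 2(a), a centered ball $B$, and $R,T>0$. There is $\varepsilon_0>0$ with the following property. Suppose Assumptions 1 and 2 hold with $|p_0|\le R$, and $\mu$ is invariant under $z\mapsto-z$ with finite support that is $\varepsilon_0$-dense in $B$. Then the bounds of Theorem 2 hold up to time $T$, for both sampling schemes.*

## 6 Conclusion

The shrinking effect found in [1] extends beyond linear networks. It follows the law (2) in every analytic architecture with full inputs, and it removes the irrelevant weights in the three families above.

**Limitations.** We give no rate for the limit $\eta\to0$. We assume that gradient flow fits the target and that the label noise is isotropic with constant variance. The one-step statement of [1] needs neither assumption. We do not treat ReLU itself, and convergence for tanh networks with redundant neurons above the first layer remains open.

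## A Free directions

The loss $\mathcal L$ is analytic because $\mu$ has bounded support. We use two published facts, each on a bounded ball of parameters.

**Łojasiewicz inequality [17].** There is $\gamma\in(0,1/2)$ such that $|\nabla\mathcal L|\ge\mathcal L^{1-\gamma}$ wherever $\mathcal L$ is small enough.

**Thom stratification [18].** The ball has a finite partition into $C^1$ submanifolds, called strata, such that $\mathcal M$ is a union of strata, $\mathcal L$ has constant rank on each stratum, and the following holds. If $q_j\in\Sigma'$ tend to $p\in\Sigma$ and the spaces $\ker d(\mathcal L|_{\Sigma'})(q_j)$ converge, then their limit contains $\ker d(\mathcal L|_\Sigma)(p)$.

**Lemma 1.** *Let $p\in\mathcal M$.*

1. *If $X$ is free at $p$, then $JX=0$ for $\mu$-almost every $x$.*
2. *The velocity of an $H^1$ path in $\mathcal M$ is free at almost every time.*
3. *Let $Y$ be a continuous vector field. Suppose that for each $\delta>0$, $\|J_qY(q)\|_{L^2}\le C_\delta\|e_q\|_{L^2}^{1-\delta}$ near $p$. Then $Y(p)$ is free.*

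*Proof.* (1) At $q=p+sX$ we have $\langle\nabla\mathcal L,X\rangle=sX^\top G(p)X+O(s^2)$ and $|\nabla\mathcal L|=O(s)$. Thus $X^\top G(p)X=0$.

(2) As in [19], the velocity is tangent to the current stratum at almost every time. Indeed, almost every time spent in a stratum is a density point of such times. Now let $X$ be tangent to the stratum of $p$, and let $q_j\to p$. Along a subsequence, the Thom condition gives $X_j\to X$ with $X_j\perp\nabla\mathcal L(q_j)$. Hence $X$ is free.

(3) For $\delta<2\gamma$ we have $|\langle\nabla\mathcal L(q),Y(q)\rangle|\le C\mathcal L(q)^{1-\delta/2}=o(|\nabla\mathcal L(q)|)$. Also $Y(q)\to Y(p)$. ∎

Along a slow path, (1) gives almost everywhere
$$\langle\dot\vartheta,X\rangle=-\langle\nabla S,X\rangle\quad\text{for all free }X. \tag{4}$$
It also gives $\frac{d}{d\tau}S=-|\dot\vartheta|^2$, so that
$$S(\vartheta(\tau))\le S(p_0),\qquad|\vartheta(\tau)-p_0|\le\sqrt{\tau S(p_0)}. \tag{5}$$

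## B Proof of Theorem 1

We work in the ball $\mathcal B$ of radius $\sqrt{TS(p_0)}+1$ about $p_0$, and take all constants on a slightly larger ball. They do not depend on $\eta$. Put $\delta=\min(\gamma/2,1/10)$. Sections B.1–B.4 treat independent samples.

### B.1 The center and the fluctuation

Write $\theta_{t+1}=\theta_t-\eta(\nabla\mathcal L(\theta_t)+\zeta_t)$. The $\zeta_t$ are bounded martingale differences. By Assumption 1, their conditional covariance is
$$C_t=\nu G(\theta_t)+O(\mathcal L(\theta_t)).$$

By the Doob and Gronwall inequalities, SGD follows gradient flow in probability while $\eta t$ is bounded. A diagonal argument gives $t_0=o(\eta^{-2})$ with $\theta_{t_0}\to p_0$ in probability. Choose a deterministic $\kappa_{t_0}\ge\sqrt\eta$ that tends to zero slowly enough for
$$|\theta_{t_0}-p_0|\le\kappa_{t_0},\qquad \mathcal L(\theta_{t_0})\le\kappa_{t_0}^{2+\delta}$$
to hold with probability tending to one. We work on this event. Set $\xi_{t_0}=0$, and for $t\ge t_0$ define
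$$\bar\theta_t=\theta_t-\xi_t,\qquad G_t=G(\bar\theta_t),\qquad H_t=G_t+\kappa_tI,$$
$$\xi_{t+1}=(I-\eta H_t)\xi_t-\eta\zeta_t,\qquad \kappa_{t+1}=\max\{\kappa_t-\eta\kappa_t^{3-3\delta},\sqrt\eta\}.$$
The damping $\kappa_t$ replaces a spectral gap. It reaches $\sqrt\eta$ at a time $t_1=o(\eta^{-2})$. Let $t_*$ be the first time at which $|\xi_t|>\eta^{(1-\delta)/2}$, or $\bar\theta_t\notin\mathcal B$, or $\tau_t\ge T$. All estimates below concern steps before $t_*$, where $|\xi_t|\le\kappa_t^{1-\delta}$.

Put $g_t=\nabla\mathcal L(\bar\theta_t)$. Since $\nabla^2\mathcal L=G+O(\sqrt{\mathcal L})$,
$$\bar\theta_{t+1}=\bar\theta_t-\eta(g_t+E_t),\qquad E_t=\tfrac12D^3\mathcal L(\bar\theta_t)[\xi_t,\xi_t]-\kappa_t\xi_t+O\Big(\sqrt{\mathcal L(\bar\theta_t)}\,|\xi_t|+|\xi_t|^3\Big). \tag{6}$$
Let $v_t=|\bar\theta_{t+1}-\bar\theta_t|$. Taylor's formula and the identity $2\langle g,g+E\rangle=|g|^2+|g+E|^2-|E|^2$ give, for small $\eta$,
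$$\mathcal L(\bar\theta_{t+1})\le\mathcal L(\bar\theta_t)-\frac\eta2|g_t|^2-\frac{v_t^2}{4\eta}+\frac\eta2|E_t|^2. \tag{7}$$

We claim that
$$\mathcal L(\bar\theta_t)\le\kappa_t^{2+\delta},\qquad|E_t|\le C(\kappa_t^2+|\xi_t|^2)\le C\kappa_t^{2-2\delta}. \tag{8}$$
The second bound follows from the first, which we prove by induction. In one step $\kappa_t^{2+\delta}$ falls by at most $3\eta\kappa_t^{4-2\delta}$. If $\mathcal L(\bar\theta_t)\le\kappa_t^{2+\delta}/2$, then (7) preserves the bound. Otherwise the Łojasiewicz inequality gives $|g_t|^2\ge c\kappa_t^{4-6\delta}$. This dominates both $|E_t|^2$ and $\kappa_t^{4-2\delta}$, so (7) again preserves it.

By (7), (8) and Cauchy–Schwarz, any run of at most $D/\eta$ steps starting at time $s$ has length
$$\sum v_t\le C\Big(\sqrt{D\kappa_s^{2+\delta}}+D\kappa_s^{2-2\delta}\Big). \tag{9}$$
Halving $\kappa_s$ takes $D\le C\kappa_s^{-2+3\delta}$, and so costs length $O(\kappa_s^\delta)$. Summing over halvings shows that $\bar\theta_t=p_0+o(1)$ until $t_1$.

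### B.2 The size of the fluctuation

The norm $\|X\|_H=(\|JX\|_{L^2}^2+\kappa|X|^2)^{1/2}$ changes by at most $Cv|X|\le Cv\kappa^{-1/2}\|X\|_H$ when the parameter moves by $v$. This has two consequences. First,
$$e^{-r_t}H_t\preceq H_{t+1}\preceq e^{r_t}H_t,\qquad r_t=Cv_t\kappa_t^{-1/2}+\log(\kappa_t/\kappa_{t+1}). \tag{10}$$
Second, since $|\xi_t|=o(\sqrt{\kappa_t})$ and $\mathcal L(\theta_t)=o(\kappa_t)$ uniformly,
$$-o(1)H_t\preceq C_t+H_t\xi_t\xi_t^\top H_t-\nu G_t\preceq o(1)H_t. \tag{11}$$

**Lemma 2.** *For each integer $m\ge2$, $\ \mathbb E\sum_{t_0\le t<t_*}|\xi_t|^{2m}\le C_m\eta^{m-2}$.*

*Proof.* In an eigenbasis of $H_t$, with eigenvalues $h_i$, define
$$Q_t(\xi)=\int_0^\infty(\xi^\top e^{-sH_t}\xi)^m\,ds=\sum_{i_1,\dots,i_m}\frac{\xi_{i_1}^2\cdots\xi_{i_m}^2}{h_{i_1}+\dots+h_{i_m}}.$$
The integral shows that $Q_t$ is convex. The sum shows that
$$Q_t\le\frac{|\xi|^{2m}}{\kappa_t},\quad \langle\nabla Q_t,H_t\xi\rangle=2|\xi|^{2m},\quad \operatorname{tr}(H_t\nabla^2Q_t)\le C|\xi|^{2m-2},\quad \|D^jQ_t\|\le\frac{C|\xi|^{2m-j}}{\kappa_t}.$$
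Moreover $Q_t(\xi)$ is the quadratic form, at $\xi^{\otimes m}$, of the inverse of the $m$-fold Kronecker sum of $H_t$. So (10) gives $Q_{t+1}\le e^{r_t}Q_t$.

The increment of $\xi_t$ is $O(\eta)$. By (11), its conditional second moment is at most $C\eta^2H_t$. Expanding the polynomial $Q_t$,
$$\mathbb E_tQ_t(\xi_{t+1})\le Q_t(\xi_t)-2\eta|\xi_t|^{2m}+C\eta^2|\xi_t|^{2m-2}+C\sum_{j=3}^{2m}\frac{\eta^j}{\kappa_t}|\xi_t|^{2m-j}.$$
For $j\ge3$ we have $\eta^j/\kappa_t\le\eta^{1+j/2}$. By Young's inequality the right side is at most $Q_t(\xi_t)-\frac32\eta|\xi_t|^{2m}+C\eta^{m+1}$.

To absorb the factor $e^{r_t}$, set $a_{t_0}=0$ and $a_{t+1}=(1-\eta\kappa_t)a_t+r_t$. On a window of $\lceil1/(\eta\kappa_s)\rceil$ steps starting at $s$, the damping changes by a factor $1-o(1)$, and (9) gives $\sum r_t\le C\kappa_s^{\delta/2}$. On the same window $\prod(1-\eta\kappa_t)\le e^{-1/2}$. Hence $a_t=o(1)$ uniformly. Using $\kappa_tQ_t\le|\xi|^{2m}$,
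$$\mathbb E_t\big[e^{-a_{t+1}}Q_{t+1}(\xi_{t+1})\big]\le e^{-a_t+\eta\kappa_ta_t}\,\mathbb E_tQ_t(\xi_{t+1})\le e^{-a_t}Q_t(\xi_t)-\eta|\xi_t|^{2m}+C\eta^{m+1}.$$
Sum over the $O(\eta^{-2})$ steps before $t_*$. ∎

If the process stops because of $\xi$, then $|\xi_{t_*-1}|\ge\frac12\eta^{(1-\delta)/2}$. By Lemma 2 this has probability $O(\eta^{m\delta-2})$, which tends to zero for $m>2/\delta$.

### B.3 Averaging the fluctuation

From $t_1$ on, $\kappa_t=\kappa=\sqrt\eta$, and (9) gives $\sum_{t_1\le t<t_*}r_t\le C\eta^{-1/4-\delta}$.

**Lemma 3.** *The partial sums over $[t_1,t_*)$ of*
$$\eta\kappa\xi_t\qquad\text{and of}\qquad\eta\xi_t\xi_t^\top-\tfrac12\nu\eta^2G_tH_t^{-1}$$
*tend to zero uniformly, in probability.*

*Proof.* We have
$$\eta\kappa\xi_t=-\kappa H_t^{-1}(\xi_{t+1}-\xi_t)-\eta\kappa H_t^{-1}\zeta_t.$$
By (10), $\|H_{t+1}^{-1}-H_t^{-1}\|\le Cr_t/\kappa$. Summation by parts bounds the sums of the first term by $C\max|\xi_t|(1+\sum r_t)=O(\eta^{1/4-3\delta/2})$. By (11), $\mathbb E_t|H_t^{-1}\zeta_t|^2\le C/\kappa$. So the second term sums to a martingale of variance $O(\kappa)$, and Doob's inequality applies.

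Next let $\mathcal A_t(X)=H_tX+XH_t$. Its inverse $X\mapsto\int_0^\infty e^{-sH_t}Xe^{-sH_t}ds$ preserves the semidefinite order. It sends $H_t$ to $I/2$ and $G_t$ to $G_tH_t^{-1}/2$. It has norm at most $1/\kappa$, and (10) gives $\|\mathcal A_{t+1}^{-1}-\mathcal A_t^{-1}\|\le Cr_t/\kappa$. With $\tilde\xi_t=(I-\eta H_t)\xi_t$,
$$\xi_{t+1}\xi_{t+1}^\top-\xi_t\xi_t^\top=-\eta\mathcal A_t(\xi_t\xi_t^\top)+\eta^2(C_t+H_t\xi_t\xi_t^\top H_t)+M_t,$$
$$M_t=-\eta(\zeta_t\tilde\xi_t^\top+\tilde\xi_t\zeta_t^\top)+\eta^2(\zeta_t\zeta_t^\top-C_t).$$
Apply $\mathcal A_t^{-1}$ and sum.

- By summation by parts, the left side contributes at most $C\kappa^{-1}\max|\xi_t|^2(1+\sum r_t)=O(\eta^{1/4-2\delta})$.
- By (11), the term $\eta^2(C_t+H_t\xi_t\xi_t^\top H_t)$ becomes $\frac12\nu\eta^2G_tH_t^{-1}+o(\eta^2)$.
- In an eigenbasis one sees that $\|\mathcal A_t^{-1}(\zeta\xi^\top)\|\le|H_t^{-1}\zeta||\xi|$. So the martingale has variance at most $C\eta^{-2}(\eta^{3-\delta}/\kappa+\eta^4/\kappa^2)=o(1)$. ∎

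### B.4 Passing to the limit

Fix $\varepsilon>0$. By Lemmas 2 and 3, for small $\eta$ there are events of probability at least $1-\varepsilon$ on which:

- the process does not stop because of $\xi$;
- $\sum_{t<t_*}|\xi_t|^4\le K_\varepsilon$;
- the sums in Lemma 3 are bounded by a deterministic $o(1)$.

Take any sequence $\eta\to0$ and any outcomes in these events. It suffices to find a subsequence along which $\bar\theta$ converges uniformly to a slow path.

By (8), $\sum_{t\ge t_1}|E_t|^2=O(1)$. Summing (7) then gives
$$\sum_{t_1\le t<t_*}\big(|g_t|^2+v_t^2/\eta^2\big)=O(1).$$
Interpolate $\bar\theta_t$ linearly in slow time, and keep it constant outside $[t_1,t_*]$. These paths are bounded in $H^1$. The step functions $N^\eta=4g_t/(\nu\eta)$ and $\Pi^\eta=2\xi_t\xi_t^\top/(\nu\eta)$, extended by zero, are bounded in $L^2$. Pass to a subsequence such that $\tau_{t_*}\to T_*$, the paths converge uniformly and weakly in $H^1$ to $\vartheta$, and
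$$N^\eta\rightharpoonup N,\qquad|N^\eta|\rightharpoonup\bar N,\qquad\Pi^\eta\rightharpoonup\Pi\quad\text{in }L^2.$$
Then $\vartheta(0)=p_0$, and $\vartheta$ lies in $\mathcal M$ by (8).

By (8) and Hölder's inequality, the remainder in (6) contributes $O(\eta^{\delta/4})$ to the total displacement. The term $\kappa\xi_t$ contributes $o(1)$ by Lemma 3. So on $[0,T_*]$,
$$\dot\vartheta=-N-D^3\mathcal L(\vartheta)[\Pi]. \tag{12}$$
By Lemma 3, $\Pi$ is also the weak limit of $G_tH_t^{-1}$. Since $G_t(I-G_tH_t^{-1})=O(\kappa)$, we get $G(\vartheta)(I-\Pi)=0$. That is, $J\Pi=J$ for almost every $x$.

Let $\tau$ be a Lebesgue point of $N$ and $\bar N$ at which these identities hold, and let $X$ be free at $\vartheta(\tau)$. For any $\varepsilon'>0$, the bound $|\langle N^\eta,X\rangle|\le\varepsilon'|N^\eta|$ holds on a fixed interval about $\tau$ for all small $\eta$. Integrate over a subinterval, pass to the limit, and shrink the subinterval to $\tau$. This gives $|\langle N(\tau),X\rangle|\le\varepsilon'\bar N(\tau)$, so $\langle N(\tau),X\rangle=0$.

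On $\mathcal M$,
$$D^3\mathcal L[v,v,X]=\mathbb E\big[2\langle Jv,(D_XJ)v\rangle+\langle D^2f[v,v],JX\rangle\big].$$
By Lemma 1, $JX=0$. Therefore
$$\langle D^3\mathcal L[\Pi],X\rangle=2\mathbb E\langle J\Pi,D_XJ\rangle=2\mathbb E\langle J,D_XJ\rangle=\langle\nabla S,X\rangle.$$
Thus (12) implies (4). The velocity is itself free by Lemma 1, so (1) holds on $[0,T_*]$.

By (5), $\vartheta$ stays at distance at least one from the boundary of $\mathcal B$. For small $\eta$ the process therefore stops only at the horizon, and $T_*=T$. Since $\max|\xi_t|\to0$ and $\tau_{t_1}\to0$, the convergence claim follows.

### B.5 Sampling without replacement

Let $m=n/b$, and let $\mathsf g_1,\dots,\mathsf g_m$ be the batch gradients of an epoch. Their average is $\nabla\mathcal L$. The epoch maps $\theta$ to
$$\theta-\eta m\nabla\mathcal L+\eta^2\sum_{i<j}(D\mathsf g_j)\mathsf g_i+O(\eta^3).$$
By exchangeability, as in [5], the sum has expectation
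$$\Psi(\theta)=\tfrac{m^2}2\nabla^2\mathcal L\,\nabla\mathcal L-\tfrac m4\nabla\mathbb E|\mathsf g_1|^2.$$
The variance formula for sampling without replacement gives $\mathbb E|\mathsf g_1|^2=\nu S+O(\mathcal L)$. The remainder is smooth and vanishes to second order on $\mathcal M$. Hence $\Psi=-\frac{m\nu}4\nabla S$ on $\mathcal M$.

Apply B.1 to the epoch iterates, with $\xi=0$ and step size $\eta m$. Now $|E_t|\le C\eta\le C\kappa_t^2$, so (7)–(9) and the $H^1$ bound of B.4 hold. The centered second-order terms form a martingale of variance $O(\eta^2)$. An epoch lasts slow time $m\nu\eta^2/4$, so (12) becomes $\dot\vartheta=-N-\nabla S$. The rest of B.4 applies unchanged.

### B.6 The law of the irrelevant weights

Let $Y(\theta)$ have component $Z$ in the block $Z$ and vanish elsewhere. Since $f_*$ does not depend on $z$,
$$JY=z\cdot\nabla_zf_\theta=z\cdot\nabla_ze_\theta.$$
For a linear network with full inputs, the $L^2$ norm of this function is at most $C\|e_\theta\|_{L^2}$. In the other case of full inputs, use the interpolation inequality
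$$\|e\|_{H^1(B)}\le C_m\|e\|_{L^2(B)}^{1-1/m}\|e\|_{H^m(B)}^{1/m},$$
whose last factor is locally bounded in $\theta$. In both cases Lemma 1 shows that $Y$ is free on $\mathcal M$. Then (4) gives (2). ∎

## C Rigidity of tanh networks

Assume the setting of Theorem 2(a). Write $f_\theta=g_\varphi\circ h_\theta$, where $\varphi=(W_3,\dots,W_L)$ and
$$h_\theta(x)=W_2\tanh(W_1x)=\sum_ia_i\tanh(w_i\cdot x).$$
Let $\Gamma_\theta(x)$ be the Jacobian of $g_\varphi$ at $h_\theta(x)$. For $L=2$, $g_\varphi$ is the identity. Write $w^z$ for the $z$-part of a vector $w$.

Fix $m$ and $R$. Let $\mathcal H$ be the set of sums $\sum_{i\le m}a_i\tanh(w_i\cdot x)$ with $|w_i|\le R$ and arbitrary $a_i$. Let $U$ be a bounded convex complex neighborhood of $B$ on which $|\operatorname{Im}(w\cdot x)|\le1$ whenever $|w|\le R$. Let $|h|_*$ be a norm of the Taylor polynomial of $h$ of degree $2m-1$ at the origin. Every odd Taylor coefficient of $\tanh$ is nonzero. So for odd $j$, the Taylor term of $h$ of degree $j$ is a fixed nonzero multiple of the moment $\sum_ia_i\otimes w_i^{\otimes j}$.

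**Lemma 4.** *For $h\in\mathcal H$ we have $\sup_U|h|\le C|h|_*$. If $h$ is a locally uniform limit on $U$ of elements of $\mathcal H$, then for each real $x$ the germ $t\mapsto h(tx)$ extends meromorphically to $\mathbb C$.*

*Proof.* Let $P_x$ be the Hermite interpolant of $\tanh$ at the $2m$ nodes $\pm w_i\cdot x$. It is odd and has degree at most $2m-1$. Its coefficients are uniformly bounded, because divided differences of $\tanh$ are bounded on compact convex subsets of the strip $|\operatorname{Im}s|\le1$. The identity $h(x)=\sum_ia_iP_x(w_i\cdot x)$ then expresses $h(x)$ as a bounded combination of the odd moments of degree at most $2m-1$.

For $h\in\mathcal H$, the function $h(tx)\prod_i\cosh(tw_i\cdot x)$ is a combination of $2^m$ exponentials in $t$ with bounded exponents. It therefore solves a monic linear ODE of order $2^m$ with bounded constant coefficients. Along a subsequence the $w_i$ converge, and the limiting product solves such an ODE. It is thus entire. ∎

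**Lemma 5.** *Let $p\in\mathcal M$. Let $\dot h$ be analytic near $B$, and suppose its restriction to each real line through the origin extends meromorphically to $\mathbb C$. If*
$$(\partial_\varphi g)(h_p)\,\dot\varphi+\Gamma_p\dot h=0\quad\text{on }B,$$
*then $\dot\varphi=0$ and $\dot h=0$.*

*Proof.* This is immediate for $L=2$. Otherwise let $h_{l,j}$ be the preactivations of layer $l$ at $p$, so that $h_2=h_p$. For $2\le l\le L-1$, minimality implies that the $h_{l,j}$ are nonzero and distinct up to sign, and that no column of $W_{l+1}$ vanishes. If any of these failed, a neuron could be deleted or merged.

Restrict to a generic line $t\mapsto tx$, on which the $h_{l,j}$ remain nonzero and distinct up to sign. We work with meromorphic germs at $t=0$. Let $K_1$ be the field of functions meromorphic on $\mathbb C$. For $2\le l\le L-1$, let $\Lambda_l$ be the free abelian group generated by the $h_{l,j}$. Choose a basis $\lambda_1,\dots,\lambda_s$ of it, and put
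$$X_i=e^{2\lambda_i},\qquad K_l=K_{l-1}(X_1,\dots,X_s).$$
Inductively $\Lambda_l\subset K_{l-1}$, and $K_l$ is closed under differentiation. We prove by induction that
$$e^{2\lambda}\notin K_{l-1}\quad\text{for every nonzero }\lambda\in\Lambda_l. \tag{13}$$

*Base case.* A nonzero $\lambda\in\Lambda_2$ has the form $\sum c_i\tanh(\omega_it)$, with $c_i\ne0$ and distinct $\omega_i>0$. It has a pole at $\mathrm i\pi/(2\max\omega_i)$. So $e^{2\lambda}$ has an essential singularity and is not in $K_1$.

*Algebraic independence.* Given (13), the $X_i$ are algebraically independent over $K_{l-1}$. Otherwise take a shortest linear relation among Laurent monomials in $X$, and divide it by one of its terms. Differentiating gives a shorter relation, which must be trivial. Every term of the divided relation is then constant, contradicting (13).

*Poles.* We have $T_j:=\tanh h_{l,j}=(X^{\alpha_j}-1)/(X^{\alpha_j}+1)$, where the $\alpha_j\in\mathbb Z^s$ are nonzero and distinct up to sign. Consider a combination
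$$\sum_j\big(c_jT_j+d_j(1-T_j^2)\big),\qquad c_j,d_j\in K_{l-1}\text{ not all zero}. \tag{14}$$
Among the indices that occur, choose $j$ for which the greatest common divisor $q$ of the entries of $\alpha_j$ is largest. After a change of basis of $\Lambda_l$, we have $X^{\alpha_j}=X_1^q$. View (14) as a rational function of $X_1$ over $K_{l-1}(X_2,\dots,X_s)$. At $X_1=\omega:=e^{\mathrm i\pi/q}$, the function $T_j$ has a simple pole and $1-T_j^2$ has a double pole. Another $T_{j'}$ has a pole there only if $\alpha_{j'}$ is an odd multiple of $\alpha_j$, which is impossible for an index that occurs. Hence (14) has a pole at $X_1=\omega$. In particular it is nonzero.

*Inductive step.* A nonzero $\lambda\in\Lambda_{l+1}$ has the form (14) with all $d_j=0$, so it has a simple pole at some $X_1=\omega$. We have $X_1'=2\lambda_1'X_1$, and $\lambda_1'\ne0$ because $\lambda_1$ is odd and nonzero. So $\lambda'$ has a double pole there. The logarithmic derivative of an element of $K_l$ has at most a simple pole there. This proves (13) for $l+1$.

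Finally, the variations of the preactivations satisfy $\dot h_2=\dot h$ and
$$\dot h_{l+1}=\dot W_{l+1}\tanh h_l+W_{l+1}\operatorname{diag}(1-\tanh^2h_l)\,\dot h_l .$$
The entries of $\dot h_l$ lie in $K_{l-1}$, and $\dot h_L=0$ by hypothesis. Since (14) is never zero and no column of $W_{l+1}$ vanishes, $\dot h_{l+1}=0$ forces $\dot W_{l+1}=0$ and $\dot h_l=0$. Descending in $l$ gives $\dot\varphi=0$, and $\dot h=0$ on every generic line. ∎

**Lemma 6.** *For $q$ near $p\in\mathcal M$,*
$$|\varphi_q-\varphi_p|+\sup_U|h_q-h_p|\le C\|e_q\|_{L^2}.$$
*Consequently $\varphi$ and $h$ are constant along paths in $\mathcal M$, and $h_p$ does not depend on $z$.*

*Proof.* Take $m$ to be twice the first-layer width, so that $h_q-h_p\in\mathcal H$. Put $\Delta_q=|\varphi_q-\varphi_p|+|h_q-h_p|_*$. By Lemma 4 it suffices to bound $\Delta_q$. Suppose that $\|e_q\|_{L^2}/\Delta_q\to0$ along a sequence $q\to p$. By Lemma 4 and Montel's theorem, a subsequence of $(\varphi_q-\varphi_p,h_q-h_p)/\Delta_q$ converges to some $(\dot\varphi,\dot h)$ with $|\dot\varphi|+|\dot h|_*=1$. Linearizing $g$ produces an error $O(\Delta_q^2)$, so this limit satisfies the hypotheses of Lemma 5. That is a contradiction.

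Thus $(\varphi,h)$ is locally constant on $\mathcal M$. Scaling $Z$ to zero is a path in $\mathcal M$, so $h_p$ is represented by neurons with $w^z=0$. ∎

Call a set $I$ of first-layer neurons *separated* at $p$ if $w_i^z\neq0$ for $i\in I$, and $w_i\ne\pm w_j$ for $i\in I$ and $j\notin I$. Put $h_I=\sum_{i\in I}a_i\tanh(w_i\cdot x)$.

**Lemma 7.** *Let $I$ be separated at $p\in\mathcal M$. Then $h_I=0$ at $p$. The three directions that rescale $(a_i)_{i\in I}$, $(w_i)_{i\in I}$ and $(w_i^z)_{i\in I}$ are free at $p$.*

*Proof.* Let $q$ be near $p$, with weights $a_i,w_i$. Define the even polynomials
$$\pi(w)=|w^z|^2\prod_{j\notin I}|w-w_j|^2|w+w_j|^2,\qquad\chi(w)=1-\prod_{i\in I}\Big(1-\frac{\pi(w)}{\pi(w_i)}\Big).$$
By separation, their coefficients stay bounded as $q\to p$. The polynomial $\chi$ equals one at $w_i$ for $i\in I$. It vanishes at $w_j$ for $j\notin I$, and on $\{w^z=0\}$.

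By Lemma 6 and Cauchy's estimates, each odd moment of $h_q-h_p$ of bounded degree is $O(\|e_q\|_{L^2})$. Represent $h_p$ by neurons with $w^z=0$, and test these moments against $\chi$ times an odd monomial. This gives $|h_I|_*\le C\|e_q\|_{L^2}$. By Lemma 4 and Cauchy's estimates,
$$\|h_I\|_{C^1(B)}\le C\|e_q\|_{L^2}.$$
Taking $q=p$ gives the first claim. The derivatives of $f_q$ along the three rescalings are $\Gamma_qh_I$, $\Gamma_q(x\cdot\nabla h_I)$ and $\Gamma_q(z\cdot\nabla_zh_I)$. Lemma 1 applies to each. ∎

## D Proofs of the convergence results

### D.1 Proof of Theorem 2

By Theorem 1 it suffices to prove the bounds with $\varepsilon=0$ along every slow path, with constants independent of the path.

**(a) Tanh.** By Lemma 6, $\varphi$, $h$ and $\Gamma$ are constant along the path, and $\Gamma$ depends only on $u$. On the set of parameters with these $\varphi$ and $h$,
$$S=\text{const}+\sum_i\big(\alpha(w_i)+\beta(w_i,a_i)\big), \tag{15}$$
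$$\alpha(w)=\mathbb E\big[\|\Gamma\|^2\tanh^2(w\cdot x)\big],\qquad\beta(w,a)=\mathbb E\big[|\Gamma a|^2|x|^2\operatorname{sech}^4(w\cdot x)\big].$$
Every rescaling used below leaves $\varphi$ and $h$ unchanged, so (15) computes the derivative of $S$ along it. By the symmetry of $\mu$, both $\alpha$ and $\beta$ are even in $w^z$. Hence on bounded sets
$$|w^z\cdot\nabla_{w^z}(\alpha+\beta)|\le C|w^z|^2. \tag{16}$$

We first show that $I(\tau)=\{i:w_i^z\ne0\}$ is constant. Fix $\tau'$. The set $I=I(\tau')$ is separated at all nearby times. Rescaling $(w_i^z)_{i\notin I}$ is then free, since it is the difference of the directions in B.6 and Lemma 7. By (4) and (16), $Y=\sum_{i\notin I}|w_i^z|^2$ satisfies $|\dot Y|\le CY$ near $\tau'$. Since $Y(\tau')=0$, Gronwall's inequality gives $Y=0$ nearby. So $I(\tau)$ is locally constant, hence equal to a fixed set $I$.

Put $A=\sum_{i\in I}|a_i|^2$, $\Omega=\sum_{i\in I}|w_i|^2$, $s_i=w_i\cdot x$, and $\psi(s)=s\tanh s\operatorname{sech}^2s\ge0$. Lemma 7 and (4) give
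$$\dot A=-4\sum_{i\in I}\beta(w_i,a_i),$$
$$\dot\Omega=\sum_{i\in I}\mathbb E\Big[-4\|\Gamma\|^2\psi(s_i)+8|\Gamma a_i|^2|x|^2\psi(s_i)\operatorname{sech}^2s_i\Big].$$
In particular $A\le A(0)$. Choose $M>0$ with $4A(0)\max_B|x|^2\operatorname{sech}^2M\le1$. Where $|s_i|>M$, the positive term in the bracket is at most $2\|\Gamma\|^2\psi(s_i)$. Where $|s_i|\le M$, it is at most $8M|\Gamma a_i|^2|x|^2\operatorname{sech}^4s_i$. So $V=\Omega+(2M+1)A$ satisfies
$$\dot V\le-\sum_{i\in I}\Big(2\,\mathbb E\big[\|\Gamma\|^2\psi(s_i)\big]+4\beta(w_i,a_i)\Big).$$

Thus $V\le V(0)$, and the weights in $I$ stay in a bounded set determined by $p_0$. On that set $\psi(s_i)\ge cs_i^2$ and $\operatorname{sech}s_i\ge c$. Lemma 5, with $\dot\varphi=0$ and $\dot h\equiv a$, shows that the analytic function $\Gamma a$ is nonzero for $a\ne0$. Therefore the quadratic forms
$$w\mapsto\mathbb E\big[\|\Gamma\|^2(w\cdot x)^2\big],\qquad a\mapsto\mathbb E\big[|\Gamma a|^2|x|^2\big] \tag{17}$$
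are positive definite. It follows that $\dot V\le-cV$, and $\|Z\|^2\le V\le V(0)e^{-c\tau}$. On the same bounded set, (2) and (16) give the lower bound.

**(b) Softplus.** Write $\sigma(s)=s/2+q(s)$. The function $q$ is even and positive, and $q'(s)=\frac12\tanh(\lambda s/2)$. Let $w_i$ be the rows of $W_1$ and $a_i$ the columns of $W_2$. By rotation invariance,
$$S=\sum_i\big(k\,\alpha(|w_i|)+|a_i|^2\beta(|w_i|)\big),$$
$$\alpha(s)=\tfrac{s^2}4+\mathbb E\,q(sx_1)^2,\qquad\beta(s)=\mathbb E\big[(\tfrac14+q'(sx_1)^2)|x|^2\big].$$
Both $q^2$ and $q'^2$ increase with the absolute value of the argument. Also $q(s)\le q(0)+|s|/2$, $|q'(s)|\le\min(1/2,\lambda|s|/4)$ and $0\le q''\le\lambda/4$. Hence for $s\ge0$,
$$s/2\le\alpha'(s)\le Cs,\qquad0\le\beta'(s)\le Cs.$$
Since $\beta\ge d/4$, (5) gives $|a_i|^2\le4S(p_0)/d$. Therefore
$$\langle Z,\nabla_ZS\rangle=\sum_{i:\,w_i\neq0}\frac{|w_i^z|^2}{|w_i|}\Big(k\alpha'(|w_i|)+|a_i|^2\beta'(|w_i|)\Big)$$
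lies between $\frac k2\|Z\|^2$ and $C\|Z\|^2$. Equation (2) gives both bounds.

**(c) Linear.** Put $A_l=\|W_L\cdots W_{l+1}\|^2$ and $B_l=\mathbb E|W_l\cdots W_1x|^2$, so that $A_L=k$ and $S=\sum_{l=1}^LA_lB_{l-1}$. Since $\mathbb E[uz^\top]=0$, each $B_l$ splits into a $u$-part and a $z$-part, and (2) becomes (3).

On the path, $A_lB_l\ge\mathbb E|f_*|^2$. By (5), $A_{l+1}B_l\le S(p_0)$. Dividing and iterating,
$$A_2\ge k\big(\mathbb E|f_*|^2/S(p_0)\big)^{L-2}.$$
The term $l=2$ of (3) now gives the upper bound, with $C=\|Z(p_0)\|^2$ and
$$c=4k\,\lambda_{\min}(\mathbb E zz^\top)\big(\mathbb E|f_*|^2/S(p_0)\big)^{L-2}.$$
By (5) the weights are bounded on $[0,T]$, so (3) also gives the lower bound. ∎

### D.2 Proof of Proposition 1

We use the standard trapping argument [17]. Near $p\in\mathcal M$, gradient flow satisfies $\frac d{dt}\mathcal L^\gamma\le-\gamma|\nabla\mathcal L|$. A small GD step lowers $\mathcal L$ by at least $\frac\eta2|\nabla\mathcal L|^2$, and so lowers $\mathcal L^\gamma$ by at least $\gamma/2$ times the step length. From any $q$ close enough to $p$, both trajectories therefore have length at most $2\mathcal L(q)^\gamma/\gamma$. Their limits are critical points of small loss, hence lie in $\mathcal M$, and they tend to $p$ as $q\to p$.

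GD follows gradient flow on bounded time intervals, so taking $p=p_0$ proves the first claim. For the second, choose $p\in\mathcal M$ whose spare neuron has zero outgoing weights and $w^z\ne0$, and initialize in a small neighborhood of $p$. ∎

### D.3 Proof of Proposition 2

Let $e=w_1w_2w_3-y$ and $s_\pm=w_2\pm w_3$. Put $V=|s_+|^{1/2}+|s_-|^{1/2}$ and $D=w_1^2-w_2^2$. One step acts exactly by
$$s_\pm\mapsto(1\mp\eta ew_1)s_\pm,\qquad D\mapsto(1-\eta^2e^2w_3^2)D.$$
Start with $2<w_1<3$ and $V_0$ small. Stop when $V>1$ or $|D-D_0|>1$. Before stopping, $|w_2|,|w_3|\le V^2/2$, $2\le w_1^2\le11$ and $|\eta ew_1|\le1/2$.

We use $\sqrt{1+s}\le1+s/2-s^2/16$ for $|s|\le1/2$, together with $\mathbb E_te^2\ge1$ and $w_1\mathbb E_te=w_1^2(s_+^2-s_-^2)/4$. These give
$$\mathbb E_tV_{t+1}\le\Big(1-\frac{\eta^2}8\Big)V_t-\frac{\eta w_1^2}8(s_+^2-s_-^2)\big(|s_+|^{1/2}-|s_-|^{1/2}\big)\le\Big(1-\frac{\eta^2}8\Big)V_t.$$
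So the probability of stopping because of $V$ is at most $V_0$. Also $\mathbb E\sum\eta^2V_t\le8V_0$, where the sum runs over the steps before stopping. Each of these steps changes $D$ by at most $C\eta^2V_t$. By Markov's inequality, the probability of stopping because of $D$ is at most $8CV_0$. For $V_0$ below an absolute constant, the process never stops with probability at least $1/2$. ∎

### D.4 Proof of Proposition 3

For $|p_0|\le R$, the value $S(p_0)$ is bounded uniformly over all laws on $B$. By (5), all slow paths up to time $T$ lie in the interior of one compact ball $K$. Let $\mathcal M_B$ be the set of parameters that represent $f_*$ on all of $B$. On $K$,
$$\sup_B|\nabla_xe_\theta|\le C_K\sup_B|e_\theta|. \tag{18}$$
Near $\mathcal M_B\cap K$ this follows from Lemma 6 for the uniform law on $B$. Elsewhere it follows from compactness.

If $\varepsilon_0C_K\le1/2$, then (18) gives
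$$\sup_B|e_\theta|\le2\max_{\operatorname{supp}\mu}|e_\theta|\le C_\mu\|e_\theta\|_{L^2(\mu)}.$$
Thus $\mathcal M\cap K=\mathcal M_B\cap K$, and Lemmas 6 and 7 hold for $\mu$ in the interior of $K$. By (18) and Lemma 1, dilating $Z$ is free there, so (2) holds.

For $p\in\mathcal M_B\cap K$ and unit vectors $w,a$, consider the functions $\|\Gamma_p(x)\|\,|w\cdot x|$ and $|\Gamma_p(x)a|\,|x|$ on $B$. They are uniformly Lipschitz, and their maxima are uniformly positive by compactness. After decreasing $\varepsilon_0$, each is positive at some data point. So the forms (17) are positive definite, and the proof of Theorem 2(a) applies unchanged. ∎
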